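# Limits of Linear Solvability in Risk-Sensitive Control as Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ito and Kashima showed that risk-sensitive control as inference (RCaI) is linearly solvable for deterministic systems. This paper determines how much of this property survives for stochastic systems with $n$ states, horizon $T$, and risk-sensitivity parameter $\eta>-1$. First, one random transition destroys it. For every $\eta$, a linear equation from which the values can be read off by monotone functions, even approximately, must have dimension $\exp(n^{\Omega(1)})$. Next, we consider methods that solve a sequence of linear equations of polynomial size. For $\eta<0$, the number of equations needed is $\min\{T,1/|\eta|\}$ up to a logarithmic factor. For $\eta\ge0$, it is $T$, so nothing improves on the backward recursion. Both lower bounds are unconditional. As a by-product, approximating the RCaI value is in NC for every fixed $\eta<0$, whereas it is P-complete for $\eta\ge0$.

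## 1 Introduction

The Bellman equation is nonlinear in general. For a special class of problems, an exponential change of variables makes it linear [2–4]. The value function is then a product of matrices, one for each stage. These matrices can be formed independently and multiplied in parallel.

Ito and Kashima [1] extended control as inference [5] to the Rényi divergence of order $1+\eta$. The resulting problem, RCaI, is risk-averse for $\eta>0$ and risk-seeking for $\eta<0$, and it becomes maximum entropy (MaxEnt) control at $\eta=0$. They showed that it is linearly solvable for every $\eta$ when the dynamics is deterministic. Unlike [3, 4], this does not require that the controller can choose the transition distribution freely.

Can the assumption of determinism be removed? One might use another change of variables, lift the equation to a higher dimension, accept an approximation, or solve several linear equations in turn. We give lower bounds for these approaches.

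**Contributions**

1. For every $\eta>-1$, a single linear equation needs dimension $\exp(n^{\Omega(1)})$. This holds for horizon two, and even if an error of order $\log n$ is allowed (Theorem 2).
2. Any sequence of polynomial-size linear equations must have length $\Omega(\min\{T,1/|\eta|\})$ for $\eta<0$, and length $T$ for $\eta\ge0$ (Theorem 3 and Corollary 4). The bound covers every randomized method that works with polynomial-size summaries of the stages, linear or not.
3. The second bound, including its dependence on the size of the summaries, is attained up to a logarithmic factor (Theorem 5). This locates the boundary of efficient parallel computation at $\eta=0$, unless NC = P (Corollary 6).

| System | Dimension of a single equation | Number of polynomial-size equations |
|---|---|---|
| Deterministic, or $\eta=-1$ [1] | $n$ | $1$ |
| Stochastic, $-1<\eta<0$ | $\exp(n^{\Omega(1)})$ | $\min\{T,1/\lvert\eta\rvert\}$, up to a logarithm |
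| Stochastic, $\eta\ge0$ | $\exp(n^{\Omega(1)})$ | $T$ |

**Related work** The closest negative result is due to Papadimitriou and Tsitsiklis [6]. They proved that unregularized risk-neutral control is P-complete, while its deterministic case is in NC. Their reduction carries over to $\eta\ge0$. It gives only a conditional lower bound, and it does not apply to fixed $\eta<0$. Recent work treats Rényi control in continuous time [7] and the sample complexity of control as inference [8]. We know of no earlier unconditional lower bound on the linear solvability of RCaI.

Reducing control to repeated inference is an established idea [9–12]. Our algorithm is a proximal iteration of this kind, and its analysis follows the usual argument for relatively strongly convex objectives [13]. Its role is to show that the lower bound is nearly tight. The work [14] rules out acceleration of Bregman first-order methods for general relatively smooth objectives. Our bound concerns the Bellman equation itself and allows arbitrary computation.

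The proof of Theorem 2 uses sign-rank. For $\eta\ge0$ it is a direct reduction to [15]. For $\eta<0$ we combine Forster's theorem [16], pattern matrices [17], and a moment-matching device from entropy estimation [18]. Averaging over many blocks to obtain a sign-rank bound goes back to [19]. The proof of Theorem 3 uses pointer chasing [20] and polynomial designs [21]. Its one-round case is related to lower bounds for $\ell_p$ subspace sketches [22]. The new step is to pass a long pointer through many soft Bellman updates with a controlled loss.

**Notation** We write $[k]=\{1,\dots,k\}$. Logarithms are natural. For a distribution $p$ and a function $V$, let
$$\rho_\eta(p,V):=\frac1\eta\log\sum_y p(y)e^{\eta V(y)},\qquad \rho_0(p,V):=\sum_y p(y)V(y).$$
This quantity is nondecreasing in $\eta$ and in $V$, and it commutes with adding constants to $V$.

## 2 Brief introduction to RCaI and linear solvability

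Let $\mathbb X$ and $\mathbb U$ be finite sets of states and actions, with $n=|\mathbb X|$. *Stage* $t\in\{0,\dots,T-1\}$ consists of a nonnegative cost $c_t(x,u)$ and a transition kernel $p_t(y|x,u)$. The terminal cost $c_T$ is also nonnegative. For $\eta>-1$, RCaI is equivalent to
$$\underset{\pi}{\rm minimize}\ \ \frac1\eta\log\mathbb E\exp\Big(\eta c_T(x_T)+\eta\sum_{t=0}^{T-1}\big(c_t(x_t,u_t)+\log\pi_t(u_t|x_t)\big)\Big),\tag{1}$$
where $\eta=0$ is understood as a limit [1, Theorem 2].

By [1, Theorem 3], with sums in place of integrals, the optimal value satisfies $V_T=c_T$ and the soft Bellman equation
$$Q_t(x,u)=c_t(x,u)+\rho_\eta\big(p_t(\cdot|x,u),V_{t+1}\big),\qquad V_t(x)=-\log\sum_u e^{-Q_t(x,u)}.\tag{2}$$
The optimal policy is $\pi_t^*=e^{V_t-Q_t}$. For $\eta\ne0$, the function $E_t:=e^{-V_t}$ satisfies
$$E_t(x)=\sum_u e^{-c_t(x,u)}\Big(\sum_y p_t(y|x,u)E_{t+1}(y)^{-\eta}\Big)^{-1/\eta}.\tag{3}$$
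This equation is linear if $p_t$ is deterministic. It is also linear at $\eta=-1$, which corresponds to the exact posterior.

## 3 Lower bound for a single linear equation

The nonlinearity of (3) does not exclude a linear equation in other variables. We therefore allow an arbitrary lifting.

**Definition 1.** Fix $\eta,\mathbb X,\mathbb U,T$. A *linear representation* of dimension $N$ and accuracy $\varepsilon$ consists of matrices $L_t=L_t(c_t,p_t)\in\mathbb R^{N\times N}$, vectors $\Phi(c_T),g_x\in\mathbb R^N$, and monotone functions $\psi_x:\mathbb R\to[-\infty,\infty]$ such that
$$\big|\psi_x\big(g_x^\top L_0L_1\cdots L_{T-1}\Phi(c_T)\big)-V_0(x)\big|\le\varepsilon$$
for all states $x$, costs, and kernels. ◇

The maps $L_t$ and $\Phi$ need not be continuous or computable. Some restriction on $\psi_x$ is necessary, because one real number can encode all the data. In the two linear cases of (3), one can take $N=n$, $\varepsilon=0$, and $\psi_x=-\log$.

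**Theorem 2.** For every $\eta>-1$, there is $\sigma>0$ with the following property. For all sufficiently large $n$, there is an action set with $|\mathbb U|\le n$ for which every linear representation with $T=2$ and accuracy $\sigma\log n$ has dimension $N\ge\exp(n^\sigma)$. ◇

The proof is given in Appendix A. In the hard instances, a uniformly random transition is followed by a deterministic one. The deterministic stage produces counts $s_1,\dots,s_k$, and the random stage takes their power mean of order $-\eta$. A representation of small dimension would allow a low-degree polynomial to recognize when this mean is large. However, two distributions of counts can share many integer moments and still have very different power means.

For $\eta<0$, the accuracy in Theorem 2 has the right order. With $r=|\eta|$,
$$\sum_y p(y)^{1/r}E(y)\le\Big(\sum_y p(y)E(y)^r\Big)^{1/r}\le n^{1/r-1}\sum_y p(y)^{1/r}E(y).$$
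Hence dimension $n$ suffices for accuracy $T(1/r-1)\log n$.

## 4 RCaI via a sequence of linear equations

We now allow each linear equation to depend on the solutions of the earlier ones. The following model includes all such methods in which each stage forms its own matrix.

A *protocol* proceeds in rounds. In each round, all stages simultaneously publish messages of $L$ bits. The message of stage $t$ is an arbitrary function of $(c_t,p_t)$, the terminal cost, shared random bits, and all earlier messages. Finally, an estimate of $V_0(x_0)$ for a given state $x_0$ is computed from the messages, the terminal cost, and the random bits. The protocol has *accuracy* $\varepsilon$ if, on each instance, its error is at most $\varepsilon$ with probability at least $2/3$.

Solving a linear Bellman equation of dimension $N$ with $b$-bit coefficients takes one round with $L=N^2b$. Thus, iterations of policy iteration, of Newton's method, and of their accelerated variants all fit this model. The backward recursion takes $T$ rounds.

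### 4.1 Lower bound on the number of rounds

**Theorem 3.** Let $d,T$ be positive integers, and let $q\ge(4dT)^2$ be prime. There is a family of instances with $q^2$ states, $q^d$ actions, one fixed kernel, and costs in $\{0,\lceil 2dT\log q\rceil\}$ for which the following holds. For every
$$\eta\ge-\frac1{2dT},$$
any protocol with accuracy $dT/2$ and fewer than $T$ rounds has $L\ge q^d/(18T^3)$. ◇

Each stage in this family is described by $O(q^d d\log q)$ bits. Saving even one round therefore requires messages nearly as long as the whole description.

We sketch the construction and give the proof in Appendix B. The value function $V_{t+1}$ is low on one of $q^d$ nearly disjoint sets of states. Each action tests one of these sets by moving to a random point in it. The costs then make $V_t$ low on another set, according to a table known only to stage $t$. For $\eta<0$, a test can register a gap of order $|\eta|^{-1}\log q$, and each soft minimum uses up at most $d\log q$ of it. The gap therefore lasts for about $1/(d|\eta|)$ stages.

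**Corollary 4.** Fix positive integers $\kappa$ and $T$. For all sufficiently large $n$, a protocol with accuracy $1$ and $L\le n^{\kappa+2}$ needs, in the worst case, at least
$$T\ \text{ rounds if }\eta\ge0,\qquad \min\Big\{T,\Big\lfloor\frac1{14\kappa|\eta|}\Big\rfloor\Big\}\ \text{ rounds if }\eta<0.\qquad ◇$$

### 4.2 Derivation of a matching algorithm

Let $-1<\eta<0$. Choose an integer $\kappa\ge1$ such that $\beta:=\kappa|\eta|\le1$. Given a positive Markov policy $\pi$, set $\widetilde V_T=c_T$ and
$$\widetilde Q_t(x,u)=c_t(x,u)+\rho_\eta\big(p_t(\cdot|x,u),\widetilde V_{t+1}\big),\qquad \widetilde V_t(x)=-\frac1\beta\log\sum_u\pi_t(u|x)^{1-\beta}e^{-\beta\widetilde Q_t(x,u)}.\tag{4}$$
Then update the policy by
$$\pi_t^+:=\pi_t^{1-\beta}e^{-\beta(\widetilde Q_t-\widetilde V_t)}.\tag{5}$$

In terms of $W_t:=e^{\eta\widetilde V_t}$, equation (4) reads
$$W_t(x)^\kappa=\sum_u\pi_t(u|x)^{1-\beta}e^{-\beta c_t(x,u)}\Big(\sum_y p_t(y|x,u)W_{t+1}(y)\Big)^\kappa.\tag{6}$$
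The right-hand side is a homogeneous polynomial of degree $\kappa$ in $W_{t+1}$. Each stage can publish its at most $n^{\kappa+1}$ coefficients in one round, however many actions there are. For $\kappa=1$, equation (6) is linear, and $\widetilde V$ is the cost-to-go of $\pi$ in (1).

Hölder's inequality gives $\sum_u\pi^{1-\beta}e^{-\beta\widetilde Q}\le(\sum_u e^{-\widetilde Q})^\beta$. Hence $\widetilde V_t\ge V_t$ by backward induction. Next, (5) and $\pi^*=e^{V-Q}$ give
$$\log\frac{\pi_s^*}{\pi_s^+}=(1-\beta)\log\frac{\pi_s^*}{\pi_s}+\beta\big[(\widetilde Q_s-Q_s)-(\widetilde V_s-V_s)\big].\tag{7}$$
Define the kernel $p_s^*(y|x,u)\propto p_s(y|x,u)e^{\eta V_{s+1}(y)}$. Since $\eta<0$,
$$\widetilde Q_s-Q_s=\rho_\eta(p_s^*,\widetilde V_{s+1}-V_{s+1})\le\mathbb E_{p_s^*}[\widetilde V_{s+1}-V_{s+1}].\tag{8}$$

Fix $(t,x)$, and run the chain from $x_t=x$ with policy $\pi^*$ and kernels $p^*$. Let
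$$D(\pi):=\mathbb E\sum_{s=t}^{T-1}\log\frac{\pi_s^*(u_s|x_s)}{\pi_s(u_s|x_s)}.$$
This is a sum of expected Kullback–Leibler divergences, so it is nonnegative. For the uniform policy it is at most $T\log|\mathbb U|$. Sum (7) along the chain and apply (8). The value differences telescope, leaving
$$D(\pi^+)+\beta\big(\widetilde V_t(x)-V_t(x)\big)\le(1-\beta)D(\pi).\tag{9}$$
Both terms on the left are nonnegative, so iterating (9) proves the following result.

**Theorem 5.** Start (4), (5) from the uniform policy, and let $\widetilde V^{(j)}$ be the solution obtained in round $j$. For all costs and kernels, and all $t$ and $x$,
$$0\le\widetilde V_t^{(j)}(x)-V_t(x)\le(1-\kappa|\eta|)^j\,\frac{T\log|\mathbb U|}{\kappa|\eta|}.\qquad ◇$$

The iteration is stable under rounding. Suppose that the costs are at most $B\ge1$ and the nonzero transition probabilities are at least $e^{-B}$. For $0<\varepsilon\le1$, put
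$$\Lambda:=\log\frac{2T(B+\log(n|\mathbb U|))}{|\eta|\varepsilon}.$$
Appendix C shows that accuracy $\varepsilon$ is reached in $O(\Lambda/(\kappa|\eta|))$ rounds with $L=O(n^{\kappa+1}\Lambda)$. Together with the backward recursion, this matches Corollary 4 within a factor $O(\Lambda)$. In particular, no method in this model can improve $1/|\eta|$ to $1/\sqrt{|\eta|}$.

### 4.3 Further consequences

**Parallel computation.** A linear Bellman equation can be solved in polylogarithmic parallel time. Theorem 5 extends this to the whole risk-seeking range. The proof is in Appendix C.

**Corollary 6.** Fix a rational $\eta>-1$. Consider approximating $V_0(x_0)$ within $\varepsilon$, given rational tables of all stages in binary and $\lceil1/\varepsilon\rceil$ in unary. This problem is in NC if $\eta<0$, and it is P-complete if $\eta\ge0$. ◇

**Nearly deterministic systems.** For $\eta\ne0$, both lower bounds persist with arbitrarily little noise, at the price of a larger terminal cost. Fix $\delta\in(0,1)$ and add an absorbing state $\dagger$. Let every transition lead to $\dagger$ with probability $1-\delta$ and follow the original kernel otherwise.

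As $\eta c_T(\dagger)\to-\infty$, equation (2) shows that the new values on the original states converge to $V_t+(T-t)\eta^{-1}\log\delta$. Our proofs use finitely many instances with strict gaps between values, so they apply for some finite $c_T(\dagger)$. Adding a constant to all terminal costs restores nonnegativity.

**Rényi entropy regularization.** Let $\mathscr V_t$ solve the Bellman equation of the second problem in [1, Theorem 6], with $\eta<1$. Then $(1-\eta)\mathscr V_t$ solves (2) with costs $(1-\eta)c_t$ and parameter $\eta/(1-\eta)>-1$. All our results transfer under this substitution.

## 5 Conclusions

The linear solvability found in [1] does not extend to general stochastic systems for any $\eta>-1$, even approximately and in polynomial dimension. For risk-seeking control, it survives in an iterated form that needs about $1/|\eta|$ linear equations. For MaxEnt and risk-averse control, all $T$ rounds are necessary in the worst case.

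Two quantitative gaps remain. We have not determined the best exponent $\sigma$ in Theorem 2, and the bounds on the number of rounds differ by a logarithmic factor. Theorem 3 also needs many actions. This is unavoidable in the protocol model, since a stage with few actions can publish its entire table.

## A Proof of Theorem 2

We use two published results.

- **Razborov and Sherstov [15].** A real matrix whose $(x,y)$ entry is positive when $\bigwedge_{i\le k}\bigvee_{j\le k^2}(x_{ij}\wedge y_{ij})$ is true, and negative otherwise, has rank $2^{\Omega(k)}$.
- **Forster [16].** Take a finite family of at least $D$ vectors $v\in\mathbb R^D$, any $D$ of which are linearly independent. There is an invertible matrix $A$ such that the unit vectors $Av/\|Av\|$ have average outer product $I/D$.

### A.1 The instances

Fix positive integers $k,M,G$ and a number $S>0$. Put $\ell=kM$, and identify $e\in[\ell]$ with a pair $(i,j)\in[k]\times[M]$. We use $k$ *block states* $i$ and $\ell G$ *cells* $(e,g)$. Any other states are unused. The action set is $[M]$, and all running costs are zero.

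An instance is specified by $a\in[G]^\ell$ and $b\in\{0,1\}^{[\ell]\times[G]}$.

- At time 0, every action leads to a uniformly random block state.
- At time 1, action $j$ in block state $i$ leads to the cell $(e,a_e)$, where $e=(i,j)$. Other states stay fixed.
- The terminal cost of the cell $(e,g)$ is $S(1-b_{e,g})$. It is zero elsewhere.

Let $\omega_e=b_{e,a_e}$ and $s_i=\sum_j\omega_{(i,j)}$. By (2), for any initial state,
$$E_1(i)=s_i+(M-s_i)e^{-S},\qquad V_0=-\log M+\rho_\eta({\rm Unif}[k],V_1).\tag{10}$$
In particular, $V_0$ depends only on $\omega$.

Suppose that $\Omega_+,\Omega_-\subset\{0,1\}^\ell$ are such that every value of $V_0$ on $\Omega_-$ exceeds every value on $\Omega_+$ by more than $2\varepsilon$. Take a representation of accuracy $\varepsilon$ and fix $x$. The row vector $g_x^\top L_0L_1$ depends only on $a$, and $\Phi(c_T)$ depends only on $b$. Since $\psi_x$ is monotone and there are finitely many instances, a threshold strictly separates their products on $\Omega_+$ from those on $\Omega_-$.

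Append one coordinate for the threshold, and change the sign if necessary. We obtain $\varphi_a,\Phi_b\in\mathbb R^{N+1}$, with $\Phi_b\ne0$, such that
$$\langle\varphi_a,\Phi_b\rangle>0\ \text{ if }\omega\in\Omega_+,\qquad \langle\varphi_a,\Phi_b\rangle<0\ \text{ if }\omega\in\Omega_-.\tag{11}$$

### A.2 The case $\eta\ge0$

Take $M=k^2$, $G=2$, and $b_{e,1}=0$ for all $e$. Then $\omega_e=1\{a_e=2\}\wedge b_{e,2}$. Let $\Omega_+$ be the set where all $s_i\ge1$, and let $\Omega_-$ be its complement.

By (10), $V_0\le0$ on $\Omega_+$. Since $\rho_\eta\ge\rho_0$, we have $V_0\ge S/k-2\log M$ on $\Omega_-$. Thus (11) holds for any prescribed $\varepsilon$ when $S$ is large. By [15], $N+1\ge2^{\Omega(k)}$. The construction uses $k+2k^3$ states, which proves this case.

### A.3 The case $-1<\eta<0$

Let $r=-\eta$. For a sufficiently large integer $m$, set
$$K=\lceil m^{3/(1-r)}\rceil,\quad M=1+Km^2,\quad \lambda_0=\frac1{m^3M},\quad k=(m/\lambda_0)^2,\quad G=\ell^6,\quad \xi=\ell^{-2m}.$$
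The number of states used is at most $m^C$ for some $C=C(\eta)$. Define
$$Y(\omega)=\frac1k\sum_i s_i^r,\qquad \Omega_+=\Big\{Y\ge\frac1{4m}\Big\},\qquad \Omega_-=\Big\{Y\le\frac3{m^3}\Big\}.$$
For large $S$, (10) gives $V_0+\log M\le r^{-1}\log(4m)$ on $\Omega_+$, and $V_0+\log M\ge r^{-1}\log(m^3/4)$ on $\Omega_-$. For $m\ge16$, the difference is at least $\log m$. Hence (11) holds whenever $\varepsilon<\frac12\log m$.

**Two distributions with equal moments.** Let $J+m$ be binomial with parameters $2m$ and $1/2$. A finite difference of order $2m$ annihilates polynomials of lower degree, so $\mathbb E[(-1)^Jf(J)]=0$ whenever $\deg f<2m$. Thus $J$ is even with probability $1/2$. Moreover, $W:=1+KJ^2$ has the same moments up to order $m-1$ given even $J$ as given odd $J$.

Set $s=W$ with probability $1/W$, and $s=0$ otherwise. Let $\nu_+$ and $\nu_-$ be the laws of $s$ given even and odd $J$, respectively. Since $\mathbb E[s^j\mid W]=W^{j-1}$ for $j>0$, these laws have equal integer moments up to order $m$. On the other hand,
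$$\mathbb E_{\nu_+}s^r\ge\mathbb P(J=0\mid J\text{ even})\ge\frac1{2m},\qquad \mathbb E_{\nu_-}s^r\le K^{r-1}\le\frac1{m^3}.$$

For $\lambda\in[0,1]$, define $\mu_{\pm,\lambda}$ on $\{0,1\}^\ell$ by drawing the $k$ blocks independently. With probability $\lambda$, a block is uniform on $\{0,1\}^M$. Otherwise it is a uniformly random string of weight $s\sim\nu_\pm$.

Given the weight $s$, a product of $j$ distinct bits of a block has expectation $\binom sj/\binom Mj$, which has degree $j$ in $s$. A monomial of degree at most $m$ meets at most $m$ blocks. Therefore:

> (∗) A polynomial in $\omega$ of degree at most $m$ has the same expectation under $\mu_{+,\lambda}$ and $\mu_{-,\lambda}$. This expectation is a polynomial in $\lambda$ of degree at most $m$.

A uniform block satisfies $1/2\le\mathbb E s^r\le M$. Hence $\mathbb EY\ge1/(2m)$ under every $\mu_{+,\lambda}$, and $\mathbb EY\le2/m^3$ under $\mu_{-,\lambda}$ for $\lambda\le\lambda_0$. By Hoeffding's inequality, a one-sided deviation of $Y$ by $m^{-3}$ has probability at most $e^{-2k\lambda_0^2}=e^{-2m^2}$. This is at most $\xi$ for large $m$, because $\ell\le m^C$. Consequently,
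$$\mu_{+,\lambda}(\Omega_+)\ge1-\xi\ \ (0\le\lambda\le1),\qquad \mu_{-,\lambda}(\Omega_-)\ge1-\xi\ \ (0\le\lambda\le\lambda_0).\tag{12}$$

**From a representation to a polynomial.** We will show that $N+1\ge\ell^m/4$. We may assume $G^\ell\ge N+1$, since otherwise this is immediate.

Perturb the $\varphi_a$ into general position while preserving (11). Apply Forster's matrix $A$ to them and $A^{-\top}$ to the $\Phi_b$, and normalize all vectors. For independent uniform $a$ and $b$, the function $H(a,b):=\langle\varphi_a,\Phi_b\rangle$ now satisfies (11) and
$$|H|\le1,\qquad \mathbb EH^2=\frac1{N+1}.$$
The string $\omega$ is uniform. Put $h(\omega)=\mathbb E[H\mid\omega]$. Then $|h|\le1$, with $h\ge0$ on $\Omega_+$ and $h\le0$ on $\Omega_-$.

Let $\widehat h$ and $\widehat\Phi$ denote the Fourier–Walsh coefficients of $h$ and of $b\mapsto\Phi_b$. For $I\subset[\ell]$,
$$\widehat h(I)=\mathbb E_a\big\langle\varphi_a,\widehat\Phi(\{(e,a_e):e\in I\})\big\rangle.$$
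The set in this formula is uniform over $G^{|I|}$ distinct sets. By Parseval's identity, the squared norms of all coefficients of $\Phi$ sum to one. The Cauchy–Schwarz inequality therefore gives $|\widehat h(I)|\le G^{-|I|/2}$. The part $h_m$ of degree at most $m$ thus satisfies
$$\|h-h_m\|_\infty\le\sum_{j>m}\ell^jG^{-j/2}\le\xi.\tag{13}$$

**Extrapolation.** By (∗), $P(\lambda):=\mathbb E_{\mu_{\pm,\lambda}}h_m$ is a polynomial of degree at most $m$, the same for both signs. By (12), (13), and the signs of $h$, we have $|P|\le2\xi$ on $[0,\lambda_0]$. Lagrange interpolation at the points $j\lambda_0/m$, $0\le j\le m$, gives
$$P(1)\le2\xi(m+1)(m/\lambda_0)^m\le2\xi\ell^m.$$

At $\lambda=1$ the distribution is uniform, so $P(1)=\mathbb EH$. We have $H\ge H^2$ when $\omega\in\Omega_+$, and $H\ge H^2-2$ always. Hence (12) gives $P(1)\ge1/(N+1)-2\xi$. Combining the two bounds yields $N+1\ge\ell^m/4$.

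Taking $m=\lfloor n^{1/C}\rfloor$ and $\sigma=1/(3C)$ completes the proof. ∎

## B Proofs of Theorem 3 and Corollary 4

Let $\mathbb X=\mathbb F_q^2$, and let $\mathbb U$ be the set of polynomials over $\mathbb F_q$ of degree less than $d$. The graph $A_u=\{(s,u(s)):s\in\mathbb F_q\}$ has $q$ points. Two distinct graphs share fewer than $d$ points. Let $p_t(\cdot|x,u)$ be uniform on $A_u$.

An instance is specified by functions $f_1,\dots,f_{T-1}:\mathbb U\to\mathbb U$ and $f_0:\mathbb U\to\{0,1\}$, where $0$ and $1$ are the constant polynomials. Define the *pointers* $a_T=0$ and $a_t=f_t(a_{t+1})$. With $S=\lceil2dT\log q\rceil$, set
$$c_t(x,u)=S\cdot1\{x\notin A_{f_t(u)}\},\qquad c_T(x)=S\cdot1\{x\notin A_{a_T}\}.$$

**Lemma 7.** If $\eta\ge-1/(2dT)$, then $V_0\le0$ on $A_{a_0}$, and $V_0>dT$ outside $A_{a_0}$. ◇

*Proof.* At a state in $A_{a_t}$, the action $a_{t+1}$ costs nothing and leads into $A_{a_{t+1}}$. Backward induction gives $V_t\le0$ on $A_{a_t}$.

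For the other bound, put $r=1/(2dT)$ and $\gamma=d/q$. Since $V_t$ is nondecreasing in $\eta$, we may assume $\eta=-r$. Define
$$\theta_T=\gamma,\qquad \theta_t=|\mathbb U|^r(\gamma+\theta_{t+1}),\qquad B_t=(1+2^{-1/r})^{T-t}.$$
Since $|\mathbb U|^{rT}=\sqrt q$, induction gives
$$\theta_t\le(T-t+1)\gamma|\mathbb U|^{r(T-t)}\le(T+1)d/\sqrt q\le1/2.$$

We claim that
$$E_t\le B_t\ \text{ everywhere},\qquad E_t\le B_t\theta_t^{1/r}\ \text{ outside }A_{a_t}.\tag{14}$$
This holds at $T$ because $e^{-S}\le\gamma^{1/r}$. Assume it holds at $t+1$. An action $u\ne a_{t+1}$ leads into $A_{a_{t+1}}$ with probability at most $\gamma$. Its term in (3) is therefore at most
$$B_{t+1}(\gamma+\theta_{t+1})^{1/r}=B_{t+1}\theta_t^{1/r}/|\mathbb U|.$$
The term of the action $a_{t+1}$ is at most $B_{t+1}$. Outside $A_{a_t}$, it carries the additional factor $e^{-S}\le\gamma^{1/r}\le\theta_t^{1/r}/|\mathbb U|$. Summing over the actions proves (14).

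Finally, $\log B_0\le T4^{-dT}\le1/4$. Outside $A_{a_0}$, we obtain $V_0\ge2dT\log2-1/4>dT$. ∎

The next lemma is a standard pointer-chasing bound in the spirit of [20]. We prove the version needed here.

**Lemma 8.** Let $f_0,\dots,f_{T-1}$ be independent and uniform. A protocol with $T-1$ rounds identifies $a_0$ with probability at most $\frac12+T\sqrt{TL/(2|\mathbb U|)}$. ◇

*Proof.* Fix the shared random bits. For $0\le j\le T-1$, let $Z_j$ consist of the messages of the first $j$ rounds and the pointers $a_T,\dots,a_{T-j}$. Reveal these items one at a time, round by round. Each is determined by the earlier items and a single $f_s$. Hence the functions remain conditionally independent after every item.

Let $e_j$ be the expected total variation distance between the law of $a_{T-j-1}$ given $Z_j$ and the uniform law on its range. Then $e_0=0$.

For $j\le T-2$, put $t=T-j-2$. Let $Z'$ consist of $Z_j$ and the message of stage $t$ in round $j+1$. Given $Z_j$, the remaining items of $Z_{j+1}$, including $a_{t+1}$, depend only on functions other than $f_t$. Thus $f_t$ has the same law given $Z_{j+1}$ as given $Z'$. Also, $a_{t+1}$ is independent of $Z'$ given $Z_j$.

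Let $\Delta_{Z'}(u)\in[0,1]$ be the total variation distance between the law of $f_t(u)$ given $Z'$ and the uniform law. Replacing $a_{t+1}$ by a uniform element of $\mathbb U$ gives
$$e_{j+1}=\mathbb E\Delta_{Z'}(a_{t+1})\le e_j+\frac1{|\mathbb U|}\sum_u\mathbb E\Delta_{Z'}(u)\le e_j+\sqrt{\frac{I(f_t;Z')}{2|\mathbb U|}},$$
where $I$ denotes mutual information. The last step uses the inequalities of Pinsker and Jensen. It also uses $\sum_uI(f_t(u);Z')\le I(f_t;Z')$, which holds because the values of $f_t$ are independent.

The pointers in $Z'$ are produced by functions $f_s$ with $s>t$. By conditional independence, only the messages of stage $t$ contribute to the chain rule for $I(f_t;Z')$. Hence $I(f_t;Z')\le TL$, and $e_{T-1}\le T\sqrt{TL/(2|\mathbb U|)}$. The output is a function of $Z_{T-1}$, so it equals $a_0$ with probability at most $1/2+e_{T-1}$. ∎

*Proof of Theorem 3.* Take $x_0=(0,0)$, which lies in $A_0$ but not in $A_1$. By Lemma 7, an estimate of $V_0(x_0)$ within $dT/2$ identifies $a_0$. By Lemma 8, success probability $2/3$ requires $T^3L/(2q^d)\ge1/36$. ∎

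*Proof of Corollary 4.* Let $T'$ be the claimed number of rounds, and assume $T'\ge1$. Put $d=2\kappa+5\le7\kappa$, so that $\eta\ge-1/(2dT')$. Choose a prime $q\in[\sqrt n/2,\sqrt n]$. For large $n$, we have $q\ge(4dT)^2$ and
$$n^{\kappa+2}\le4^{\kappa+2}q^{d-1}<q^d/(18T^3).$$
Apply Theorem 3 with horizon $T'$. Add unused states to reach $n$. Prepend $T-T'$ fixed stages in which every action keeps the state and costs $\log|\mathbb U|$. These stages do not change the value. ∎

## C Finite precision and proof of Corollary 6

**Rounding.** Round each nonzero coefficient of (6) by a factor in $[e^{-\gamma},e^\gamma]$. All coefficients are nonnegative, so one step of (4) changes by at most $\gamma/\beta$. Each step is monotone and commutes with adding constants, so it is nonexpansive in the supremum norm. Hence $\widetilde V$ and $\widetilde Q$ change by at most $\gamma T/\beta$.

The normalized update $\pi^+\propto\pi^{1-\beta}e^{-\beta\widetilde Q}$ then changes by a factor in $[e^{-2\gamma T},e^{2\gamma T}]$. By (9), the computed policies satisfy
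$$D(\pi^{(j+1)})\le(1-\beta)D(\pi^{(j)})+2\gamma T^2.$$
Applying (9) once more, the value reported in round $j$ has error at most
$$(1-\beta)^j\,\frac{T\log|\mathbb U|}\beta+\frac{3\gamma T^2}{\beta^2}.$$
This is at most $\varepsilon$ for $\gamma=\varepsilon\beta^2/(6T^2)$ and a suitable $j=O(\Lambda/\beta)$.

Equation (4) gives $-T\log|\mathbb U|\le\widetilde V,\widetilde Q\le(T+1)B$. By (5) and induction over the rounds, $|\log\pi^{(j)}|=O(T(B+\log|\mathbb U|))$. The logarithms of the nonzero coefficients of (6) therefore have magnitude $O((T+\kappa)(B+\log(n|\mathbb U|)))$. Each can be published to precision $\gamma$ with $O(\Lambda)$ bits.

**Membership in NC for $\eta<0$.** Take $\kappa=1$. By Theorem 5, the number of rounds is logarithmic in the input size, whatever the magnitude of the costs. Each round computes the suffix products of $T$ nonnegative matrices, which takes $O(\log T)$ levels of matrix multiplication.

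Store the logarithms of all numbers. By the bounds above, they have polynomial bit length. The required operations are addition, multiplication by constants, and log-sum-exp to inverse-polynomial precision, all of which are in NC. Their rounding errors perturb $\widetilde V$ and $\widetilde Q$ additively, so the preceding analysis applies.

**P-completeness for $\eta\ge0$.** The backward recursion (2) is nonexpansive and runs in polynomial time. For hardness, we use the reduction of [6] from the monotone circuit value problem.

Take a circuit with fan-in two and depth at most $T$. The states are its gates, and there are two actions. At an OR gate, the action selects one of its inputs as the next state. At an AND gate, a uniformly random input is selected. The inputs of the circuit are absorbing. All costs are zero, except for a terminal cost $2^T(T+3)$ at false inputs. Start at the output gate.

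If the output is true, a deterministic policy stays on true gates, so $V_0\le0$. Otherwise, every policy reaches a false input with probability at least $2^{-T}$. Jensen's inequality in (1) then gives $V_0\ge T+3-T\log2\ge3$. An estimate within $1$ distinguishes the two cases. ∎
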